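# Optimal Convergence for Vertical Federated Learning with Feature and Label Privacy under Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (NeurIPS 2023) proved an $O(d_h/\sqrt T)$ stationarity rate for compressed vertical federated learning (VFL), where $d_h$ is the embedding size. Their rate needs a vanishing compression error, and their privacy guarantee covers only the server's messages. We give a protocol whose entire transcript is differentially private for every party, even when all the others collude. It converges at a fixed privacy budget with a fixed number of bits per record.

With $N$ records, $M$ clients and feature budget $\epsilon$, the leading terms of its rate are $N^{-1/2}+(Ne^{M\epsilon})^{-2/(Md_h+2)}$. We prove that the second term is optimal up to logarithms for a black-box server model, even with unlimited interaction and communication. This identifies the privacy budget at which the original rate becomes attainable. For sufficiently smooth server models, $\epsilon=1$ and one bit per party and record already give the original rate.

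## 1 Introduction

In VFL, $M$ clients hold different features of the same records, and a server holds the labels. The clients send embeddings forward, and the server sends gradient information back. Both messages cost communication, and both leak data.

The VFL-CZOFO framework of Wang et al. [1] compresses both directions and uses zeroth-order feedback at the embedding layer. Its main theorem (Theorem 5.2 there) gives, after $T$ client activations,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2=O\Big(\frac{p_*d_h}{\sqrt T}+p_*(\mathcal E+\Gamma)\Big).\tag{1}$$

Here $1/p_*$ is the smallest activation probability, and $\mathcal E,\Gamma$ are the mean squared compression errors. The accompanying differential privacy (DP) statement concerns the server's replies. Feature privacy and collusion are discussed attack by attack.

Bound (1) cannot supply the missing guarantee. A fixed feature budget keeps the worst-case $\mathcal E$ bounded away from zero, so the right-hand side no longer vanishes. Averaging does not remove the error, because the noise passes through a nonlinear server model.

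Let $D=Md_h\ge3$, and let $p$ be the number of parameters. Our contributions are as follows.

- **Privacy for every party.** The whole run is $(\epsilon_0,\delta)$-DP for the labels and $(\epsilon,\delta)$-DP for each client's raw features, under full collusion (Theorem 5.2).
- **Convergence without an error floor.** For every $\epsilon\ge1$, Theorem 6.1 gives
$$\mathbb E\|\nabla f(\hat w)\|^2=O\Big(N^{-1/2}+(Ne^{M\epsilon})^{-2/(D+2)}+\frac{p\ln(2/\delta)}N\Big).$$
The middle term disappears for smoother server models. If only the labels are protected, as in [1], the leading term is $O(p_*\sqrt{d_h/T})$.
- **Optimality.** The middle term is necessary up to logarithms (Theorem 7.1). The rate $N^{-1/2}$ therefore has a privacy threshold at $\epsilon^*=\frac{D-2}{4M}\ln N$.

## 2 Related Work

**Communication and privacy in VFL.** VAFL [2] perturbs embeddings and analyzes a smoothed objective. Compressed-VFL [3] needs vanishing compression error. EF-VFL [4] removes this requirement and reaches $O(1/T)$ with large batches, but provides no DP.

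Zeroth-order randomness alone need not give DP [5]. DPZV [6] therefore adds calibrated noise to the downlink, while the server still sees the embeddings. PBM-VFL [7] protects embeddings with the help of secure aggregation. A recent study [8] stresses that privatizing embeddings does not give DP for the raw data, because the trained encoders also depend on those data.

**Minimax rates.** McGregor et al. [9] initiated lower bounds for two-party DP. The closest statistical results are those of Amorino and Gloter [10], on estimation under componentwise local DP, and of Auddy, Cai and Chakraborty [11], on vertical linear regression with at most two messages per fresh block. We know of no earlier minimax rate for nonconvex split models that are private for all parties.

**Techniques.** Our protocol combines randomized multilevel estimation [12], block-and-sign randomized response [13], the iterated truncation of Lyubarskii and Vershynin [14], and the hemisphere mechanism of Duchi, Jordan and Wainwright [15]. The lower bound adapts the chain idea of Carmon et al. [16] and the tensorization argument of Hadar et al. [17], which builds on Liu, Cuff and Verdú [18].

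## 3 Notation Table and Assumptions

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $(x_{1,i},\dots,x_{M,i},y_i)$, $i\le N$ | Independent, identically distributed records |
| $w=(w_0,\dots,w_M)\in\mathbb R^p$ | Parameters of the server and the clients |
| $h_{m,i}=h_m(w_m;x_{m,i})\in\mathbb R^{d_h}$, $J_{m,i}$ | Embedding of client $m$ and its Jacobian |
| $\phi(w_0,h;y)$, $h\in\mathbb R^D$ | Server model composed with the loss |
| $g=\nabla_{(w_0,h)}\phi$ | Gradient at the server |
| $f_i(w)=\phi(w_0,h_{1,i},\dots,h_{M,i};y_i)$, $f=\mathbb Ef_i$ | Record loss and objective |
| $\bar p=p\ln(2/\delta)$, $\rho=(Ne^{M\epsilon})^{-2/(D+2)}$ | Abbreviations |

Assumptions 3.1–3.4 correspond to B.1, B.2, B.5 and B.6 of [1]. The Hessian bound is stated in the form that Lemma D.4 of [1] uses.

**Assumption 3.1. Bounded Gap:** $f(w^0)-\inf f\le\Delta$.

**Assumption 3.2. Lipschitz Gradient:** Every $\nabla f_i$ is $L$-Lipschitz.

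**Assumption 3.3. Bounded Hessian:** For every label, $g$ is $H$-Lipschitz.

**Assumption 3.4. Bounded Block Gradients:** $\|g\|\le G$ and $\|J_{m,i}\|\le G$ for all inputs, where $G\ge1$.

We add a range condition. Remark 7.6 shows that it cannot be dropped.

**Assumption 3.5. Bounded Embedding:** Every $h_m$ takes values in $[0,1]^{d_h}$.

## 4 Method

Fix $\epsilon_0\in(0,1]$, $\epsilon\in[1,\infty]$ and $\delta\in(0,1)$.

**Definition 4.1. Forward Codec.** In a codec with radius $B\ge1$ and bias $\kappa$, fresh public coins are drawn, and each client sends an $(\epsilon-\frac12,0)$-DP randomization of its embedding. From the messages, the coins, $w_0$ and $y$, the server computes $\hat g=(\hat g_0,\hat g_h)$. We require $\|\hat g\|\le B$ always, and $\|\mathbb E\hat g-g(w_0,h;y)\|\le\kappa$.

Codecs are constructed in Section 6.2. Let $c_D=\mathbb E|u_1|$ for $u$ uniform on the unit sphere of $\mathbb R^D$, and set

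$$\tau=\tanh(\epsilon_0/4),\qquad V=B^2\Big(1+\frac{75G^2D}{\epsilon_0^2}\Big),\qquad b=\lceil\sqrt{VN}\rceil,\qquad K=\lfloor N/b\rfloor.$$

**Algorithm 1.** If $V>N$, output $w^0$. Otherwise, in each round $k=0,\dots,K-1$, take $b$ unused records and do the following.

1. For each record $i$, run the codec at $w^k$ to obtain $\hat g_i$.
2. Draw a public uniform unit vector $u_i\in\mathbb R^D$. The server broadcasts one random sign $o_i$ with mean $\tau B^{-1}\|\hat g_{h,i}\|\operatorname{sign}\langle\hat g_{h,i},u_i\rangle$.
3. Split $v_i=Bo_iu_i/(\tau c_D)$ into $M$ blocks $v_{m,i}$. The server sets $Z_{0,i}=\hat g_{0,i}$, and client $m$ sets $Z_{m,i}=J_{m,i}^\top v_{m,i}$.
4. Each party $m=0,\dots,M$ computes locally
$$\hat\nabla_m^k=\frac1b\sum_iZ_{m,i}+\mathcal N\Big(0,\frac{32V\ln(2/\delta)}{b^2}I\Big),\qquad w_m^{k+1}=w_m^k-\frac{\hat\nabla_m^k}{L}.$$

The output is $\hat w=w^k$ for a public uniform index $k<K$.

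Hölder's inequality and $\mathbb Eu_1^4\le3/D^2$ give $c_D\ge(3D)^{-1/2}$. Also $\tau\ge\epsilon_0/5$. Together with rotational symmetry, these facts give

$$\mathbb E[v_i\mid\hat g_i]=\hat g_{h,i},\qquad \sum_{m=0}^M\|Z_{m,i}\|^2\le V.\tag{2}$$

## 5 Security Analysis

**Definition 5.1. Privacy under Collusion.** The transcript $\Pi$ consists of all messages and public coins. A protocol is $(\epsilon_0,\epsilon,\delta)$-private if, for every fixed choice of the models, $\Pi$ is $(\epsilon_0,\delta)$-DP under replacement of one $y_i$ and $(\epsilon,\delta)$-DP under replacement of one $x_{m,i}$.

The parties have independent private coins. Given $\Pi$ and its own data, a party's coins do not depend on anyone else's data. Definition 5.1 is therefore equivalent to DP of the joint view of all parties other than the victim. This formalizes the honest-but-colluded threat model of [1].

**Theorem 5.2.** *With any forward codec, Algorithm 1 is $(\epsilon_0,\epsilon,\delta)$-private, even if all iterates are published.*

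*Proof.* Add all the vectors $\hat\nabla_m^k$ to the transcript. The past transcript then determines $w^k$. Conditionally on the earlier entries, $x_{m,i}$ affects only its own forward message and one vector $\hat\nabla^k_m$. Likewise, $y_i$ affects only $o_i$ and one vector $\hat\nabla_0^k$.

The forward message costs $\epsilon-\frac12$. The sign costs $\ln\frac{1+\tau}{1-\tau}=\epsilon_0/2$.

For sensitivity $S$ and $\epsilon'<1$, Gaussian noise of variance at least $2\ln(2/\delta)S^2/\epsilon'^2$ gives $(\epsilon',\delta)$-DP [19, Theorem A.1]. For a client, take $S=2\sqrt V/b$ and $\epsilon'=\frac12$. For the server, take $S=2B/b$ and $\epsilon'=\epsilon_0/2$. In both cases $S/\epsilon'\le4\sqrt V/b$, so the noise in step 4 suffices. Adaptive composition of the two releases finishes the proof. ∎

## 6 Convergence Analysis

### 6.1 Main Theorem

**Theorem 6.1.** *Under Assumptions 3.1–3.5, there are codecs for which Algorithm 1 has the following guarantees. In every case the server sends one bit per record.*

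*(a) Let $D\ge3$ and $1\le\epsilon<\infty$. Each client sends at most $1+\epsilon/\ln2$ bits per record, and*
$$\mathbb E\|\nabla f(\hat w)\|^2\le C\big(N^{-1/2}+\rho+\bar p/N\big).$$

*(b) Suppose that the $h$-derivatives of $g$ up to order $D+1$ are continuous and bounded on $[-1,2]^D$, uniformly in $w_0$ and $y$. With $\epsilon=1$ and one bit per client and record,*
$$\mathbb E\|\nabla f(\hat w)\|^2\le C\big(N^{-1/2}+\bar p/N\big).$$

*(c) With label privacy only ($\epsilon=\infty$),*
$$\mathbb E\|\nabla f(\hat w)\|^2\le C'\big(\epsilon_0^{-1}\sqrt{D/N}+\bar p/N\big).$$

*The constant $C'$ depends only on $\Delta,L,G$. The constant $C$ may also depend on $H,M,d_h,\epsilon_0$, and in (b) on the derivative bounds.*

### 6.2 Lemmas

The server must remove the bias of the forward noise while keeping its estimate bounded, since it has to privatize that estimate. The first lemma makes this possible.

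**Lemma 6.2. Bounded Decoding.** *Let $\sigma_m(j)$, for $m\in[M]$ and $j\in[n]$, be independent uniform signs. For $z\in[n]^M$ put $\chi_z=\prod_m\sigma_m(z_m)$. Given Euclidean vectors $A(z)$, write $|A|^2=\sum_z\|A(z)\|^2$. Then there is a function $\Psi(\sigma)$ such that $\mathbb E[\chi_z\Psi]=A(z)$ for all $z$, and $\|\Psi\|\le3^{M/2}|A|$ everywhere.*

*Proof.* Let $S=\sum_zA(z)\chi_z$. A scalar sum of independent signs satisfies $\|\sum_jc_j\sigma(j)\|_{L^4}^2\le\sqrt3\sum_jc_j^2$. Apply this to one index $m$ at a time, using Minkowski's inequality, and apply Minkowski's inequality once more over the coordinates of $S$. This gives $\mathbb E\|S\|^4\le3^M|A|^4$.

Let $\bar S$ be the projection of $S$ onto the ball of radius $\varrho=3^{M/2}|A|/2$. Since $(x-\varrho)_+\le x^2/(4\varrho)$, we have $\mathbb E\|S-\bar S\|^2\le|A|^2/4$. By Bessel's inequality, the residual $A'(z)=A(z)-\mathbb E[\chi_z\bar S]$ satisfies $|A'|\le|A|/2$.

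Repeat the construction with $A'$, and let $\Psi$ be the sum of all the projections. The residuals tend to zero, and the radii sum to at most $3^{M/2}|A|$. ∎

**Lemma 6.3. Multilevel Codec.** *Let $D\ge3$, $1\le\epsilon<\infty$, and $r=2^{-\ell_*}$ for an integer $\ell_*\ge0$. There is a codec using at most $1+\epsilon/\ln2$ bits per client, with*
$$\kappa\le H\sqrt D\,r/2,\qquad B^2\le C(1+r^{2-D}e^{-M\epsilon}).$$

*Proof.* Suppress $w_0$ and $y$. Let $Q_\ell h$ be the center of the dyadic cube of side $2^{-\ell}$ containing $h$. Define
$$A_0=g(Q_0h),\qquad A_\ell=g(Q_\ell h)-g(Q_{\ell-1}h)\quad(\ell\ge1).$$
Then $A_\ell$ depends only on the clients' level-$\ell$ cubes. It satisfies $\|A_\ell\|\le a_\ell$, where $a_0=G$ and $a_\ell=H\sqrt D\,2^{-\ell-1}$ for $\ell\ge1$.

Fix $\ell$. Index the cubes of one client by pairs $(j,z)\in[\gamma]\times[n]$, where
$$\gamma=\min\{2^{\ell d_h},2^{\lfloor\epsilon/\ln2\rfloor}\},\qquad n=2^{\ell d_h}/\gamma\le2\max\{1,2^{\ell d_h}e^{-\epsilon}\}.$$
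Draw the signs $\sigma$ publicly. Client $m$, whose cube is $(j_m,z_m)$, sends $(j_m,\sigma_m(z_m))$ with probability
$$\lambda=\frac{e^{\epsilon-1/2}-1}{e^{\epsilon-1/2}-1+2\gamma}\ge\frac1{10}.$$
Otherwise it sends a uniform element of $[\gamma]\times\{\pm1\}$. The likelihood ratio is at most $1+2\gamma\lambda/(1-\lambda)=e^{\epsilon-1/2}$.

On receiving $(j'_m,s_m)_{m\le M}$, the server applies Lemma 6.2 to the table $z\mapsto A_\ell(j',z)$ and forms
$$\hat A_\ell=\lambda^{-M}\Big(\prod_ms_m\Big)\Psi_{j'}(\sigma).$$
If some client sent a uniform symbol, its independent sign makes the conditional mean zero. If all clients were truthful, the conditional mean is $\lambda^{-M}A_\ell$. Hence $\mathbb E\hat A_\ell=A_\ell$, and
$$\|\hat A_\ell\|\le B_\ell:=25^Ma_\ell\max\{1,2^{\ell D/2}e^{-M\epsilon/2}\}.$$

Put $B=\sum_{\ell\le\ell_*}B_\ell$. Draw one public level $\ell$ with probability $B_\ell/B$, and set $\hat g=(B/B_\ell)\hat A_\ell$. Then $\|\hat g\|\le B$ and $\mathbb E\hat g=g(Q_{\ell_*}h)$. Assumption 3.3 bounds the bias. Since $D\ge3$, summing the two geometric series bounds $B$. ∎

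**Lemma 6.4. One-Bit Codec.** *Under the hypothesis of Theorem 6.1(b), there is a one-bit codec with $\epsilon=1$, $\kappa=0$ and $B\le C$.*

*Proof.* Multiply $g$ by a smooth cutoff that equals $1$ on $[0,1]^D$ and is supported inside $(-1,2)^D$. Expand the product in the tensor basis of sines and cosines. On $[0,1]^D$ this gives
$$g=\sum_\nu c_\nu(w_0,y)\prod_me_{\nu,m}(h_m),\qquad|e_{\nu,m}|\le1.$$
Integration by parts gives $\|c_\nu\|\le a_\nu:=C(1+|\nu|)^{-D-1}$, where $|\nu|$ is the size of the frequency. Thus $\sum_\nu a_\nu<\infty$.

Draw $\nu$ publicly with probability $\pi_\nu\propto a_\nu$. Client $m$ sends a sign $s_m$ with mean $\tanh(\frac14)e_{\nu,m}(h_m)$, which is $\frac12$-DP. The estimate $\hat g=\pi_\nu^{-1}\tanh(\frac14)^{-M}c_\nu\prod_ms_m$ is unbiased and bounded. ∎

### 6.3 Bound the Global Update Round

Suppose $V\le N$. Conditionally on $w^k$,

$$\begin{aligned}
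2L\,\mathbb E[f(w^{k+1})-f(w^k)]&\overset{1)}{\le}-\|\nabla f(w^k)\|^2+\mathbb E\|\hat\nabla^k-\nabla f(w^k)\|^2\\
&\overset{2)}{\le}-\|\nabla f(w^k)\|^2+G^2\kappa^2+\frac Vb+\frac{32V\bar p}{b^2}\\
&\overset{3)}{\le}-\|\nabla f(w^k)\|^2+G^2\kappa^2+\sqrt{\frac VN}+\frac{32\bar p}N,
\end{aligned}$$

where 1) applies Assumption 3.2 with step $1/L$, 2) splits the error into bias, batch variance and Gaussian noise, using (2) and Assumption 3.4, and 3) uses $b\ge\sqrt{VN}$.

### 6.4 Bound the Gradient

Sum over $k$ and use $K\ge\frac14\sqrt{N/V}$. This gives

$$\mathbb E\|\nabla f(\hat w)\|^2\le(8L\Delta+1)\sqrt{V/N}+G^2\kappa^2+32\bar p/N.\tag{3}$$

The bound also holds if $V>N$, because $\|\nabla f(w^0)\|^2\le2L\Delta$.

For (a), let $\alpha^2=\max\{N^{-1/2},\rho\}$, and use Lemma 6.3 with $r\in[\alpha,2\alpha)$. Both $1$ and $\alpha^{2-D}e^{-M\epsilon}$ are at most $N\alpha^4$. Hence $V\le CN\alpha^4$ and $\kappa^2\le C\alpha^2$, and (3) gives the claim.

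For (b), use Lemma 6.4. For (c), the clients send $Q_\ell h$ without noise, with $\ell$ large enough that $\kappa^2\le1/N$, and the server sets $\hat g=g(Q_\ell h)$. Then $B=G$. This proves Theorem 6.1. ∎

**Remark 6.5. Counting Activations.** Suppose clients are activated independently, as in [1], and upload one record per activation. A round ends once every client has been activated $b$ times. Each client applies its pending update at its next activation.

Embed the activations in a unit-rate Poisson process. Each client's waiting time is then at most $p_*$ times a Gamma$(b,1)$ variable. The exponential moment at $\frac12$ bounds the expected maximum by $2p_*(b+\ln M)\le4p_*b$. So the expected total number of activations satisfies $T\le4p_*N$.

Since $p_*\ge M$, the leading term in (c) is $O(\epsilon_0^{-1}p_*\sqrt{d_h/T})$. The gain of $\sqrt{d_h}$ over (1) comes from balancing the variance. The new guarantees are (a) and (b).

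**Remark 6.6. Fixed Data Sets.** For the empirical risk of a fixed table, permute the rows at random and use only half of them. Let each party project $\hat\nabla_m^k$ onto the ball of radius $G^2$. This does not increase the error, and it keeps the iterates in a ball of radius polynomial in $N$.

Each batch now estimates the mean gradient of the unused rows. By Hoeffding's inequality for sampling without replacement and a union bound over a net, the expected supremum over that ball of its squared distance to $\nabla f$ is $O(p\ln(2N)/N)$. Theorem 6.1 therefore holds with $\bar p=p\ln(2N/\delta)$.

## 7 Optimality Analysis

We allow any number of messages of any length, and any reuse of records. Each party sees its raw data, and the client models are public. The server accesses $\phi$ through at most $q$ queries, each returning the value and the derivatives at one point. The queries and the outputs need not be private. Algorithm 1 with Lemma 6.3 belongs to this class with $q\le2^{M+1}N^2$.

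**Theorem 7.1.** *Let $\Delta=L=H=G=1$, $\epsilon_0\le1\le\epsilon<\infty$ and $\delta\le(240MNe^{M\epsilon})^{-1}$. Put $\Lambda=\ln(2qNe^{M\epsilon})$. There are absolute constants $c,C>0$ such that, if $p\ge M+C\Lambda/\rho$, then every $(\epsilon_0,\epsilon,\delta)$-private protocol has an instance satisfying Assumptions 3.1–3.5 on which*
$$\mathbb E\|\nabla f(\hat w)\|^2\ge c\rho/\Lambda^2.$$

**Corollary 7.2.** *Fix $M,d_h,\epsilon_0$ with $D\ge3$, and let $q$ and $1/\delta$ be sufficiently large polynomials in $N$. Suppose that*
$$1\le\epsilon\le\epsilon^*=\frac{D-2}{4M}\ln N,\qquad M+C\Lambda/\rho\le p\le\tilde O(N\rho).$$
*Then the minimax rate is $\tilde\Theta\big((Ne^{M\epsilon})^{-2/(D+2)}\big)$.*

This follows from Theorems 6.1 and 7.1, because $\epsilon\le\epsilon^*$ is equivalent to $\rho\ge N^{-1/2}$. Taking $p$ to be a large multiple of $\sqrt N\ln N$ satisfies the condition for all these budgets at once. For that $p$, the rate $\tilde O(N^{-1/2})$ is attained at $\epsilon^*$ and is impossible at $(1-\eta)\epsilon^*$, for any fixed $\eta\in(0,1)$.

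The proof hides about $1/\rho$ passwords in the server model. Every approximate stationary point contains the last one, and they must be found in order. Short of guessing, each can be learned only from a correlation between features and labels, which a private transcript reveals slowly. Symbols introduced below are local to this section.

### 7.1 Bound the Information in a Private Transcript

A pair has *maximal correlation* at most $\sigma$ if conditional expectation, in either direction, multiplies the $L^2$ norm of centered functions by at most $\sigma$. The two directions are adjoint, so it suffices to check one.

**Lemma 7.3.** *Two parties hold $X=(X_i)$ and $Y=(Y_i)$, with at most $N$ pairs on finite alphabets. Under $\mathbb P$ the pairs are independent with laws $P_i$. Under $\mathbb Q$ each $P_i$ is replaced by the product $Q_i$ of its marginals. Suppose $P_i$ has maximal correlation at most $\sigma$, and $P_i\le e^\Gamma Q_i$ with $\Gamma\ge1$. If $\Pi$ is $(\epsilon_1,\delta_1)$-DP in each $X_i$ and $(\epsilon_2,\delta_2)$-DP in each $Y_i$, then*
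$$\mathrm{KL}(\mathbb P_{\Pi Y}\|\mathbb Q_{\Pi Y})\le N\big[8\sigma^2e^{\epsilon_1+\epsilon_2}+6\Gamma(e^{\epsilon_1}\delta_2+e^{\epsilon_2}\delta_1)\big].$$

*Proof.* We first reduce to one record, as in [17]. Mutual informations refer to $\mathbb P$. The likelihood of a transcript is a function of $X$ times a function of $Y$, so $X$ and $Y$ are independent given $\Pi$ under $\mathbb Q$. The chain rule gives
$$I(X;Y)=\mathrm{KL}(\mathbb P_{XY\Pi}\|\mathbb Q_{XY\Pi})\ge\mathrm{KL}(\mathbb P_{\Pi Y}\|\mathbb Q_{\Pi Y})+I(X;Y\mid\Pi).$$
With $O_i=(\Pi,X_{<i},Y_{>i})$, it also gives $I(X;Y\mid\Pi)\ge\sum_iI(X_i;Y_i\mid O_i)$. It remains to bound $I(X_i;Y_i)-I(X_i;Y_i\mid O_i)$.

Given $(X_{<i},Y_{>i})$, the variables $X_{>i}$ and $Y_{<i}$ are independent. Hence the channel from $(X_i,Y_i)$ to $O_i$ also factorizes, and it inherits both privacy guarantees.

Drop the index $i$. Let $\mu$ be the output law of this channel on input law $Q_i$. Its density with respect to $\mu$ can be written as $\mathsf a_o(x)\mathsf b_o(y)$, with $\mathbb E_X\mathsf a_o=\mathbb E_Y\mathsf b_o=1$. Write $\mathsf{Tb}=\mathbb E[\mathsf b_o(Y)\mid X]$ and $\mathsf T^*\mathsf a=\mathbb E[\mathsf a_o(X)\mid Y]$, with $o$ held fixed. Then
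$$\begin{aligned}I(X;Y)-I(X;Y\mid O)&=I(X;O)+I(Y;O)-I(X,Y;O)\\&=\mathbb E\ln\mathsf{Tb}+\mathbb E\ln\mathsf T^*\mathsf a-\mathrm{KL}(\mathbb P_O\|\mu).\end{aligned}\tag{4}$$

Let $\mathbb E_\mu$ denote expectation with $O\sim\mu$ independent of $(X,Y)$, and let $\Phi(x)=x\ln x-x+1$. Since $\mathbb E_\mu\mathsf a=\mathbb E_\mu[\mathsf a\,\mathsf{Tb}]=1$, we have $\mathbb E\ln\mathsf{Tb}=\mathbb E_\mu[\mathsf a\,\Phi(\mathsf{Tb})]$. Also $0\le\mathsf{Tb}\le e^\Gamma$, and on this range
$$\Phi(x)\le\min\{(x-1)^2,\Gamma|x-1|\}.$$

Split $\mathsf a=\mathsf a'+\mathsf a''$ with $\mathsf a'=\min\{\mathsf a,e^{\epsilon_1}\}$, and split $\mathsf b$ likewise at $e^{\epsilon_2}$. Apply DP to the event $\{o:\mathsf a_o(x)>e^{\epsilon_1}\}$ with inputs $(x,y)$ and $(x',y)$, and average over $x'$. This gives $\int\mathsf a''_o(x)\mathsf b_o(y)\,d\mu\le\delta_1$ for all $x,y$. Consequently, using symmetry for the last bound,
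$$\mathbb E_\mu\mathsf a''\le\delta_1,\qquad\mathbb E_\mu[\mathsf a''\,\mathsf{Tb}]\le\delta_1,\qquad\mathbb E_\mu\mathsf b''\le\delta_2.$$

Write $\mathsf{Tb}-1=r'+r''$, where $r'=\mathsf T(\mathsf b'-\mathbb E_Y\mathsf b')$ and $r''=\mathsf T(\mathsf b''-\mathbb E_Y\mathsf b'')$. Then $\mathbb E_\mu r'^2\le\sigma^2e^{\epsilon_2}$ and $\mathbb E_\mu|r''|\le2\delta_2$. Considering which of $|r'|$ and $|r''|$ is larger shows that $\Phi(\mathsf{Tb})\le4r'^2+2\Gamma|r''|$.

Use this bound against $\mathsf a'$, and use $\Phi(\mathsf{Tb})\le\Gamma(1+\mathsf{Tb})$ against $\mathsf a''$. We obtain
$$\mathbb E\ln\mathsf{Tb}\le e^{\epsilon_1}(4\sigma^2e^{\epsilon_2}+4\Gamma\delta_2)+2\Gamma\delta_1.$$
Insert this and its symmetric counterpart in (4), and sum over $i$. ∎

### 7.2 Define the Hard Instance

We work in large units and rescale at the end. Set
$$R=\lceil(240Ne^{M\epsilon})^{1/(D+2)}\rceil+3,\quad K=R^2,\quad n=\lceil\log_2(8K(q+1))\rceil,\quad\Omega=K+12.$$
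Fix the following smooth functions, all with bounded derivatives.

- $\beta$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $a(x)=\beta(2-|x|)$ and $W(x)=\int_0^{|x|}\beta(v-4)\,dv$.
- $\psi$ is nondecreasing, $\psi(x)=x$ on $[-5,5]$, and $|\psi|\le6$.
- $\zeta\ge0$ is nondecreasing, is constant on $(-\infty,\frac12]$ and on $[3,\infty)$, and has $\zeta'\ge1$ on $[1,2]$.

The server's parameters are $s\in\mathbb R$ and $u_1,\dots,u_K\in\mathbb R^n$. Client 1 has one parameter $t$. All other parameters are unused, and $w^0=0$.

The server model contains passwords $\theta\in\{\pm1\}^{K\times n}$ and masks $\omega\in\{\pm1\}^{K\times n}$. For $1\le j\le K$ put
$$e_j=\|u_j-4\theta_j\|,\qquad c_j=\beta(2-e_j),\qquad\gamma_j(s)=\beta(s-j+1)-\beta(s-j).$$
Also put $c_0=1$, $c_{K+1}=0$ and $\gamma_0=1-\beta$. Every record's loss contains the term
$$U=A\Big(s-2\sum_{j=0}^Kc_j\int_0^s\gamma_j\Big)+\sum_{j=1}^K\zeta(e_j)+\sum_{j,l}W(u_{jl}),$$
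where $A=O(n)$ is fixed below. Each record has a type, which all parties see. We write $h^{(1)}$ for the first embedding coordinate, which belongs to client 1.

**Hint records.** Each type $(k,l)\in\mathbb Z_{12}\times[n]$ has probability $1/(24n)$. The clients hold the blocks of a uniform point $z\in\mathcal Z=\{4,8,\dots,4R\}^D$. The label is an independent uniform sign table $(y_j(z'))_{j\le K,\,z'\in\mathcal Z}$. Client 1 also holds the signs
$$\xi_j=\theta_{jl}\omega_{jl}y_j(z),\qquad j\le K.\tag{5}$$
The embedding equals $z$, except that
$$h^{(1)}=z^{(1)}+\sum_{j\equiv k}\sum_{v\in\mathbb Z}\xi_j\,a\Big(\frac{t-j-v\Omega}3\Big).$$
Here $j$ ranges over $[K]$, and congruences are modulo 12. The bumps do not overlap, so $\|h-z\|\le1$. The loss is
$$U+24n\sum_{j\equiv k}(c_{j-1}+c_{j+1})\,a(s-j)\Big[\tfrac12\big(\psi(u_{jl})-4\omega_{jl}\Theta_j(h)\big)^2-50\Big],$$
where
$$\Theta_j(h)=\sum_{z'\in\mathcal Z}y_j(z')(h^{(1)}-z'^{(1)})\,a(\|h-z'\|).$$
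Let $F$ be the contribution of these added terms to the expected loss. At any point, at most one $j$ and one $z'$ contribute to a record. Hence $|F|,|\partial_sF|,|\partial_tF|\le C_0n$ for an absolute constant $C_0$. Set $A=2C_0n+4$.

**Clock records.** These records align $s$ with $t$. Let
$$\varsigma(x)=\sum_{v\text{ odd},\ 0<v<4\Omega}\varsigma_v\sin(\nu_vx),\qquad\varsigma_v=\frac4{\pi v}\Big(1-\frac v{4\Omega}\Big),\qquad\nu_v=\frac{\pi v}\Omega.$$
This is a Fejér mean of the square wave $\operatorname{sign}\sin(\pi x/\Omega)$. The Fejér kernel of order $4\Omega$ has mass at most $\pi/(4\Omega\eta)$ outside the angles $[-\eta,\eta]$. Taking $\eta=\pi/\Omega$ gives
$$|\varsigma(x)|\ge\tfrac12\quad\text{whenever }\operatorname{dist}(x,\Omega\mathbb Z)\ge1.\tag{6}$$

Put $b_v=\min\{R,1/\nu_v\}$ and $\mu_v=\varsigma_v/(\nu_vb_v^2)$. Then
$$\bar\mu:=\sum_v\mu_v\le\sum_{v<4\Omega}\Big(\frac{4\Omega}{\pi^2v^2R^2}+\frac4\Omega\Big)=O(1).$$
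Each type $(v,\varphi)$, with $\varphi\in\{0,\pi/2\}$, has probability $\mu_v/(4\bar\mu)$ and carries no other data. Its embedding has $h^{(1)}=R+b_v\cos(\nu_vt-\varphi)$ and all other coordinates zero. Its loss is
$$U-4\bar\mu Ab_v^2\,\psi\Big(\frac{h^{(1)}-R}{b_v}\Big)\cos(\nu_vs-\varphi).$$

Averaging over all types gives the objective
$$\bar f=U+F+A\,S(t-s),\qquad S(x)=-\sum_v\mu_vb_v^2\cos(\nu_vx),\qquad S'=\varsigma.$$

**Checking the assumptions.** The $u$-Hessian of $U$ is block diagonal, with blocks of norm $O(n)$. At any point, at most two blocks have a nonzero mixed derivative with $s$. Thus $U$ has Hessian $O(n)$ and gradient $O(nR)$.

The added hint terms have first and second derivatives $O(n)$. Since $b_v\nu_v\le1$ and $b_v\le R$, the added clock terms have Hessian $O(n)$ and gradient $O(nR)$. These bounds hold both in $(w_0,h)$ and after composition with the embedding.

The embeddings lie in $[0,5R]^D$ and have Jacobian $O(1)$. Finally, $U\ge-2A(K+1)$ and $|S|\le\bar\mu R^2$, so $\bar f(0)-\inf\bar f=O(nR^2)$.

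Denote these models by $\bar h_m$ and $\bar\phi$. For sufficiently large absolute constants $C_1$ and then $C_2$, the rescaled models
$$h_m(w_m)=\frac{\bar h_m(Rw_m)}{C_1R},\qquad\phi(w_0,h)=\frac{\bar\phi(Rw_0,C_1Rh)}{C_2nR^2}$$
satisfy Assumptions 3.1–3.5 with all constants equal to $1$. The per-record bounds hold for all values of $(z,\xi,y)$, whether or not (5) holds. Moreover,
$$\|\nabla f(w)\|=\frac{\|\nabla\bar f(Rw)\|}{C_2nR}.\tag{7}$$

### 7.3 Locate the Stationary Points

**Lemma 7.4.** *If $\|\nabla\bar f\|<1$ at a point, then $e_K<1$ there.*

*Proof.* If $\operatorname{dist}(t-s,\Omega\mathbb Z)\ge1$, then (6) gives $|\partial_t\bar f|\ge A/2-C_0n=2$. So this distance is less than $1$.

On this open region, $a(s-j)\ne0$ implies $\operatorname{dist}(t-j,\Omega\mathbb Z)<3$. For a record of type $(k,l)$ with $k\equiv j$, it follows that $h^{(1)}-z^{(1)}=\xi_j$. By (5), $\omega_{jl}\Theta_j=\theta_{jl}$. Therefore
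$$F=\sum_{j=1}^K(c_{j-1}+c_{j+1})\,a(s-j)\sum_l\Big[\tfrac12(\psi(u_{jl})-4\theta_{jl})^2-50\Big].\tag{8}$$

Every bracket in (8) is nonpositive. Hence $c_j$ has a nonpositive coefficient wherever it occurs in $U+F$, for $1\le j\le K$. Each contribution to $\partial\bar f/\partial u_{jl}$ therefore vanishes or has the sign of $u_{jl}-4\theta_{jl}$. This covers the contributions through $c_j$, $\zeta(e_j)$, $W$ and $\psi$. Since they cannot cancel, we obtain two facts.

1. If $e_j\in[1,2]$, the term $\zeta(e_j)$ alone gives gradient norm at least $1$. So for each $j\in[K]$, either $e_j<1$ and $c_j=1$, or $e_j>2$ and $c_j=0$.
2. Suppose $j\in[K]$ and $(c_{j-1}+c_{j+1})a(s-j)\ge1$. Then $|\partial\bar f/\partial u_{jl}|\ge\min\{1,|u_{jl}-4\theta_{jl}|\}$, by (8) if $|u_{jl}|\le5$ and by $W$ otherwise. So $\|\nabla_{u_j}\bar f\|\ge\min\{1,e_j\}$, which forces $c_j=1$.

Next,
$$(\partial_s+\partial_t)\bar f=A\Big(1-2\sum_jc_j\gamma_j(s)\Big)+\partial_sF.$$
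Since $A-C_0n\ge4$, the sum $\sum_jc_j\gamma_j(s)$ is neither $0$ nor $1$. It equals $1$ for $s\le0$ and $0$ for $s\ge K+1$. On $[j,j+1]$ it is a convex combination of $c_j$ and $c_{j+1}$.

Thus $s\in[j,j+1]$ for some $0\le j\le K$ with $\{c_j,c_{j+1}\}=\{0,1\}$. By the second fact, the index with value $0$ is not in $[K]$. It must be $K+1$, so $c_K=1$ and $e_K<1$. ∎

### 7.4 Bound the Progress of the Server

Draw $\theta$ and $\omega$ independently and uniformly. Let $\mathbb P$ be the resulting law of the run. Let $\mathbb Q$ be the law when the signs (5) are replaced by independent uniform signs.

Count the server's output as one more query. A query *hits* $j\in[K]$ if $e_j<4$ at that query. Let $\mathcal H$ be the event that every $j$ is hit.

**Lemma 7.5.** *We have $\mathbb Q(\mathcal H)\le e^{-K}$ and $\mathbb P(K\text{ is hit})\le\mathbb P(\mathcal H)+\frac18$.*

*Proof.* A given point hits $j$ for at most one value of $\theta_j$. If it does not hit $j$, then $c_j=0$ and $\zeta(e_j)=\zeta(3)$ in a neighborhood, so the answer does not involve $\theta_j$.

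Under $\mathbb Q$, fix $\omega$, the data and all coins. Then $\theta$ is still uniform. Suppose two values of $\theta$ both produce $\mathcal H$, with the same $K$ first-hit times. By induction on the queries, the two runs coincide: the passwords hit so far agree, and the other passwords do not affect the answers. So the two values are equal. Counting the possible first-hit times gives
$$\mathbb Q(\mathcal H)\le(q+1)^K2^{-nK}\le e^{-K}.$$

Under $\mathbb P$, call a query a *jump to $j\ge2$* if it hits $j$ although no earlier query hit an index $\ge j-1$. Without jumps, the largest index hit grows by at most one per query, so hitting $K$ implies $\mathcal H$.

Fix $j$. Condition on the entrywise product $\theta\omega$, the data, the coins and all passwords except $\theta_j$. By (5), $\theta_j$ is still uniform.

Consider a reference run in which $c_j$ is replaced by $0$, $\zeta(e_j)$ is replaced by $\zeta(3)$, and the $j$-th hint term is deleted. This run depends on neither $\theta_j$ nor $\omega_j$. The deleted term vanishes near any point that hits neither $j-1$ nor $j+1$. So the true run makes the same queries as the reference run, up to and including its first hit of an index $\ge j-1$.

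A jump to $j$ therefore has probability at most $(q+1)2^{-n}\le1/(8K)$. Summing over $j$ proves the lemma. ∎

### 7.5 Combine the Bounds

Condition on $\theta$, $\omega$ and the record types, which have the same law under $\mathbb P$ and $\mathbb Q$. Merge the clients into one party. For a hint record, let $X_i=(z,\xi)$ and $Y_i=y$.

Both marginals are uniform, and the density of the pair with respect to their product is at most $2^K$. For a centered function $\mathsf a$,
$$\mathbb E[\mathsf a(X_i)\mid Y_i]=R^{-D}\sum_{z\in\mathcal Z}\mathsf a\big(z,(\theta_{jl}\omega_{jl}y_j(z))_j\big).$$
The summands are independent, so the variance is at most $R^{-D}\,\mathbb E\mathsf a^2$. Thus we may take $\sigma^2=R^{-D}$.

By group privacy, the merged party is $(M\epsilon,Me^{M\epsilon}\delta)$-DP. The server is $(1,\delta)$-DP. Lemma 7.3 with $\Gamma=K$ gives
$$\mathrm{KL}(\mathbb P_{\Pi Y}\|\mathbb Q_{\Pi Y})\le24Ne^{M\epsilon}(R^{-D}+MK\delta)\le K/5.$$

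Given $(\Pi,Y)$ and the conditioned variables, the server's queries have the same law under $\mathbb P$ and $\mathbb Q$. Averaging over the conditioning, we obtain
$$\mathbb P(\mathcal H)\overset{1)}{\le}\frac{K/5+\ln2}{\ln(1/\mathbb Q(\mathcal H))}\overset{2)}{\le}\frac15+\frac1{25},$$
where 1) applies data processing to the indicator of $\mathcal H$, and 2) applies Lemma 7.5 and $K\ge25$.

By Lemma 7.5, the output hits $K$ with probability less than $\frac12$. Lemma 7.4 and (7) then give
$$\mathbb E\|\nabla f(\hat w)\|^2\ge\frac1{2(C_2nR)^2}.$$
This holds on average over $(\theta,\omega)$, and hence for some fixed choice. Finally, $R^2=\Theta(1/\rho)$, $n=O(\Lambda)$, and the instance needs at most $Kn+M+1$ parameters. This proves Theorem 7.1. ∎

**Remark 7.6. Unbounded Embeddings.** Without Assumption 3.5, take $R=5$ and enlarge the grid $\mathcal Z$ until $|\mathcal Z|\ge10Ne^{M\epsilon}$. The same proof gives the lower bound $c/\ln^2(2q)$ for every $N$. With polynomially many queries, no polynomial rate is then possible.

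## 8 Limitations

- Algorithm 1 coordinates record indices within each round, whereas VFL-CZOFO uses stale embeddings.
- The constant in Theorem 6.1(a) is exponential in $M$. The decoder of Lemma 6.2 uses polynomially many model evaluations, but we do not claim that it runs in polynomial time.
- Theorem 7.1 uses a black-box server model and a large label space. Structured models can be easier, as Theorem 6.1(b) shows.
- Optimality is proved in the range of Corollary 7.2. We do not claim that the terms $N^{-1/2}$ and $\bar p/N$ are optimal outside it.
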